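# Theory Discovery and the Waiting Time for Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an investigator converges, sentence by sentence, to the universal theory of an arbitrary countable structure. This paper asks how deep its evidence must be before it can be relied on to accept every true universal sentence with at most $k$ distinct terms. Twelve propositions give upper and lower bounds for all finite vocabularies without constants. The worst-case waiting time is zero, linear, exponential, doubly exponential, or of busy beaver growth. The lower bounds hold for investigators of unlimited computational power.

## 1. Introduction

Kelly (1988) sorts first-order hypothesis languages by whether their complete true theories can be discovered in the limit. Every purely universal language passes the weakest of his tests. He also expects solutions to harder problems to be slower, and he urges that a method be judged against the best performance its problem allows. He does not determine that best performance, and to my knowledge it has not been determined since.

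This paper does so for universal sentences, or *laws*, over finite vocabularies without constants. The size of a law is its number of distinct terms. A *deadline* specifies, for each $k$, a depth of evidence from which all true laws of size at most $k$ are accepted, whatever the world may be. Each entry below is achieved by some deadline, and no deadline improves on it for infinitely many $k$. Here $B$ is the busy beaver function.

| Vocabulary | Optimal deadline |
|---|---|
| No function symbols | $0$ |
| One unary function, identity, no predicates | $k\pm O(1)$ |
| One unary function, $p\ge1$ unary predicates, no identity | $2^{p(k-1)}+k\pm O(1)$ |
| The same, with identity | $2^{3pk/2\pm O(\log k)}$ |
| $q\ge2$ unary functions, unary predicates, no identity | $2^{\Theta(q^{k/2})}$ |
| Any other | between $B(2^{\Omega(k)})$ and $B(2^{k^{O(1)}})$ |

We shall also see that adding a single law to a hypothesis language can move its deadline from zero to busy beaver growth.

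The framework is that of Kelly (1988) and Kelly and Glymour (1989), with the evidence model of Osherson and Weinstein (1986). The speed of convergence to a single final hypothesis has long been studied (Gold 1967, Daley and Smith 1986, Mehrotra et al. 2026). The nearest quantitative results I know are those of Arenas et al. (2025). They find exponential, doubly exponential and uncomputable sample bounds for generating strings from finite families of formal languages. The obstacle there is a family with a large finite intersection. Here it is the related one of laws that are separately tenable but jointly untenable, and it must be made to recur infinitely often in one world.

The line above the last row of the table is the classical boundary of decidability for the satisfiability of universal sentences (Gurevich 1976, Börger, Grädel and Gurevich 1997). The results show that it also governs the evidence needed by an investigator for whom undecidability is no obstacle.

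## 2. A Sense of Speed

Suppose a device has a lamp, and $f$ takes each state of the device to the next. We watch five successive states and record 00110. A law of size three can say that some pattern of three successive readings never occurs. Five of the eight patterns have not been seen, and each of the five laws forbidding them may, for all we know, be true. An investigator that has promised to accept every true law of size three by now must therefore accept all five. But together they are inconsistent. The pattern 001 must lead to 011, that must lead to 110, and then nothing is permitted.

One such embarrassment does not prevent convergence. Infinitely many in the same world do, since an inconsistent conjecture entails every falsehood. So the promise must be postponed, and our question is for how long. If conjectures were mere lists there would be no delay, since one could list everything unrefuted. The delay is the price of answering for what one's conjecture entails.

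Only acceptance can be scheduled in this way. A counterexample may turn up arbitrarily late, so we ask only that each false law be dropped eventually. Nor can time be counted in data read, since one datum may be repeated for as long as nature pleases. We count depth instead. If the function symbols are operations, then evidence of depth $d$ reports every experiment of up to $d$ stages on the first $d+1$ objects.

## 3. A Mathematical Framework

A *vocabulary* is a finite set of predicates and function symbols of positive arity, with or without identity. Identity is not counted as a predicate, and we assume that there is at least one atomic formula. A vocabulary is *unary* if all its predicates and function symbols are. In that case $p$ is the number of predicates, $q$ is the number of function symbols, and $b=2^p$. The *label* of an object is the set of predicates it satisfies, so there are $b$ labels.

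A *law* is a sentence $\forall\bar x\,\psi$ with $\psi$ quantifier-free. Its *size* is the number of distinct terms in $\psi$, including variables and subterms. A *clause* is a law whose matrix is a disjunction of distinct literals. There are finitely many clauses of size at most $k$ in the variables $x_1,\dots,x_k$, and every law of size at most $k$ is equivalent to a set of them.

A *world* is a countable structure $M$ together with an assignment of the variables $v_0,v_1,\dots$ onto its domain. An *evidence presentation* $e$ lists exactly the literals true under the assignment, and $e_n$ consists of its first $n$ entries. A literal has *depth at most $d$* if its variables are among $v_0,\dots,v_d$ and its function symbols are nested at most $d$ deep. The finite set of true literals of depth at most $d$ is written $E_d$. A clause has a *counterinstance* in $E_d$ if $E_d$ contradicts every literal of some substitution instance of it.

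An *investigator* $\phi$ maps finite sequences of literals to sets of laws. Let $L$ be a set of laws.

- $\phi$ *AE solves* $L$ if, in every world, on every presentation, and for every $s\in L$, for all but finitely many $n$ we have $\phi(e_n)\models s$ if and only if $M\models s$.
- $\phi$ *meets* $h:\mathbb N\to\mathbb N$ if, in every world and on every presentation, $\phi(e_n)$ entails each true member of $L$ of size at most $k$ whenever $e_n$ includes $E_{h(k)}$.
- $h$ is a *deadline* for $L$ if some investigator AE solves $L$ and meets $h$.

A deadline for a vocabulary is a deadline for the set of all its laws. Kelly requires conjectures to be decidable sets. Our positive results respect this requirement, and our negative results do not need it.

Finally, fix a universal machine that is optimal for program length, and let $B(n)$ be the longest running time of a halting program of at most $n$ bits. This function eventually exceeds every computable function.

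## 4. Theorems

**Positive Results**

**Prop 1:** Without function symbols, $0$ is a deadline.

**Prop 2:** For the unary vocabulary with $q=1$, $p=0$ and identity, $k$ is a deadline.

**Prop 3:** For a unary vocabulary with $q=1$, $p\ge1$ and no identity, $b^{k-1}+k$ is a deadline.

**Prop 4:** For a unary vocabulary with $q=1$, $p\ge1$ and identity, some deadline is $O(k^2b^{3k/2})$.

**Prop 5:** For a unary vocabulary with $q\ge2$, $p\ge1$ and no identity, some deadline is $2^{O(q^{k/2})}$.

**Prop 6:** For every vocabulary there is a $c$ such that $B(2^{k^c})$ is a deadline.

The investigators in Propositions 1 through 5 are computable.

**Negative Results**

Each inequality holds for every deadline $h$ and all sufficiently large $k$. The $O(1)$ terms may depend on $h$. The number $\varepsilon>0$ depends only on the vocabulary.

**Prop 7:** In the case of Proposition 2, $h(k)\ge k-O(1)$.

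**Prop 8:** In the case of Proposition 3, $h(k)\ge b^{k-1}+k-O(1)$.

**Prop 9:** In the case of Proposition 4, $h(k)\ge b^{3k/2}/k^{15}$.

**Prop 10:** In the case of Proposition 5, $h(k)\ge 2^{\varepsilon q^{k/2}}$.

**Prop 11:** For every vocabulary not covered by Propositions 1 through 5, $h(k)\ge B(2^{\varepsilon k})$.

**Prop 12:** Let the vocabulary consist of binary predicates $R,S$ and a unary function symbol $f$, and let $L_0$ be the set of laws not containing $f$. Then $0$ is a deadline for $L_0$, but for $L_0\cup\{\forall x\,S(x,fx)\}$ we have $h(k)\ge B(2^{\varepsilon k})$.

Two matters are left unsettled.

**Open Question 1:** How does the correct exponent in Propositions 6 and 11 depend on the vocabulary?

**Open Question 2:** What are the rates if the deadline need only be met for $k\ge k_0$, where $k_0$ may depend on the world?

### The positive results

Proposition 1 uses the finite substructure argument behind Kelly's own Proposition 4. Take the greatest $d$ for which the evidence includes $E_d$, and conjecture all laws true in the substructure named by $v_0,\dots,v_d$. This set is decidable from $E_d$ and contains every true law. A false law is eventually false in the substructure, and from then on it is not entailed. ∎

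The other positive results all use Kelly's enumeration of unrefuted hypotheses, slowed to a prescribed pace. Let $h$ be nondecreasing and unbounded. The *patient investigator* finds the greatest $k$ for which the evidence includes $E_{h(k)}$. It conjectures the clauses of size at most $k$ in $x_1,\dots,x_k$ that have no counterinstance in $E_{h(k)}$. If there is no such $k$, it conjectures nothing. It never tests consistency or entailment, and it is computable if $h$ is.

**Lemma 1.** *Suppose that for every world, every false law $s$, and all large $k$, there is a structure $N$ in which $s$ is false and such that every clause of size at most $k$ false in $N$ has a counterinstance in $E_{h(k)}$. Then $h$ is a deadline.*

*Proof.* True clauses have no counterinstances, so the patient investigator meets $h$. On any presentation its value of $k$ tends to infinity. The structure $N$ satisfies its conjecture and falsifies $s$. ∎

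In the next five proofs we fix a world $M$, a false law $s$, and a tuple $\bar a$ that is a counterexample to $s$. We put $d=h(k)$. For large $k$, any fixed finite set of objects is named among $v_0,\dots,v_d$.

**Proof of Proposition 2.** Let $M_0$ be the substructure generated by $\bar a$. Two infinite orbits of $f$ are either disjoint or share a tail. So $M_0$ is the disjoint union of a finite *core* and finitely many infinite *rays* $r,fr,f^2r,\dots$, and $f$ sends each core point into the core or to the first point of a ray. Number the positions on each ray from 0. We may enlarge the core to contain the values at $\bar a$ of all terms of $s$. Take $k$ large enough that the core and the first points of the rays are named.

The following observation will be used twice. Let $N$ be $M_0$, possibly with its rays relabelled. Suppose a clause of size at most $k$ fails in $N$ under some assignment, and let $X$ be the set of values of its terms. A *copy* of $X$ is a label-preserving injection $\iota:X\to M_0$ such that $\iota(fx)=f\iota(x)$ whenever $x,fx\in X$. By induction on terms, the clause fails under the copied assignment.

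If $d\ge k$ and the copy uses no ray position beyond $d$, this gives a counterinstance in $E_d$. Replace a variable sent into the core by a name for its value. Replace a variable sent to position $t$ of a ray by $f^tv$, where $v$ names the first point of that ray.

Call the connected components of $X$, under the edges $x\to fx$, its *pieces*. For the present proposition take $N=M_0$. Leave the pieces that meet the core in place. They occupy an initial interval of each ray. The other pieces are intervals of rays, and we slide them down to close the gaps. There are no labels to preserve, and the copy uses only positions below $k$. ∎

For the next two proofs, the *word* of an object $a$ is the sequence of labels of $a,fa,f^2a,\dots$. An *$n$-factor* is a block of $n$ consecutive letters. Suppose an infinite word $w$ has the same $n$-factor at positions $i<j$. Its *fold* $w'$ agrees with $w$ below $j$ and has period $j-i$ from position $i$ onward. By induction on position, $w'$ agrees with $w$ below $j+n$.

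**Proof of Proposition 3.** Let $w$ be the word of a member of $\bar a$. It has the same $(k-1)$-factor at two positions $i<j\le b^{k-1}$. Fold it there. Every $k$-factor of the fold begins, up to periodicity, below $j$, and so occurs in $w$ below position $b^{k-1}+k$. Also, the fold begins with the same $k$ letters as $w$.

Let $N$ be a disjoint union of rays labelled by these folds, one for each member of $\bar a$. Each atom concerns only one variable, since the vocabulary is unary and lacks identity. So for large $k$, the law $s$ fails at the first points of the rays. For the same reason, in a false instance of a clause of size at most $k$, we may replace each variable separately by a term that reads the same $k$-factor within $E_d$. ∎

With identity, distinct points must be kept distinct, so we need a loop made of frequently seen factors. Pumping with frequent factors is familiar from locally threshold testable languages (Place, van Rooijen and Zeitoun 2014). The exponent $3/2$ arises because only factors of length $k/2$ need to be frequent.

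**Proof of Proposition 4.** Put $m=\lfloor k/2\rfloor$ and
$$h(k)=(k^2b^m+1)(b^k+2k).$$
Decompose $M_0$ as for Proposition 2, and let $w$ be the word of a ray. Call a position *rare* if the $m$-factor starting there lies within the first $d$ letters and occurs at most $k^2$ times among them. There are at most $k^2b^m$ rare positions. So some interval $[t,t+b^k+2k)$ within $[0,d)$ contains none.

Choose $i<j$ in $[t+k,t+k+b^k]$ with the same $k$-factor, and relabel the ray by the fold. This changes no label below $j+k$, and $j+k\le d$. Do this on every ray to obtain $N$. The core is unchanged, so $s$ is false in $N$.

Now let $X\subseteq N$ have at most $k$ points. We copy it in three steps.

1. Leave in place each piece that meets the core or meets a ray below that ray's $t$. These pieces use only positions below $t+k$, where the labels are unchanged.
2. The remaining pieces are intervals starting at or after $t$. At most one has more than $m$ points. If it starts below $j$, leave it in place. Otherwise move it down by a multiple of $j-i$ so that it starts in $[i,j)$. Either way it lies below $j+k$, has the right labels, and misses the pieces already placed.
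3. By periodicity, the label sequence of each remaining piece is a prefix of an $m$-factor of $w$ starting in $[t,j)$. That factor has more than $k^2$ occurrences among the first $d$ letters. Fewer than $k$ positions are occupied, and each meets at most $m$ occurrences. So some occurrence is free, and we place the piece there.

The copy uses no position beyond $d$, and Lemma 1 applies. ∎

The next proof refines the finite-type argument that shows the monadic class with unary functions to be decidable (due to Löb and Gurevich; see Börger, Grädel and Gurevich 1997). Comparing what lies $k$ steps ahead of each point would give an exponent of order $q^k$. We compare what lies $k/2$ steps away in every direction.

Let $T$ be the tree of finite words over the function symbols, with $f$ sending $x$ to its child $xf$. When working with $T$ we write terms in this postfix notation too.

**Proof of Proposition 5.** A member $a$ of $\bar a$ gives a labelling $\lambda$ of $T$, in which $x$ receives the label of the result of applying $x$ to $a$. A *walk* is a sequence of steps "down along $f$" or "up along $f$", the latter being possible only at a node ending in $f$. Write $[x,\gamma]$ for the label reached from $x$ by the walk $\gamma$, or for "impossible" if the walk cannot be made.

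Put $\rho=\lfloor k/2\rfloor$. The *view* from $x$ is the map $\gamma\mapsto[x,\gamma]$ on walks of length at most $\rho$. It is determined by the last $\rho$ letters of $x$ (all of them, if $x$ is shorter) and the labels of at most $3q^\rho$ nodes. So there are at most $K=q^{\rho+1}b^{3q^\rho}$ views. Take $h(k)=K+\rho$.

For some $j<K$, every view from a node of length $j+1$ is also the view from a node of length at most $j$. Let $\pi$ fix the root, and recursively let $\pi(xf)$ be a node of length at most $j$ with the same view as $\pi(x)f$. Define a new labelling by $\lambda'(x)=\lambda(\pi(x))$, with outcomes $[x,\gamma]'$.

We claim that $[x,\gamma]'=[\pi(x),\gamma]$ for all $x$ and all walks of length at most $\rho$. This is clear for the empty walk. Otherwise let $\delta$ be $\gamma$ without its first step, and use induction on length. If the first step is down along $f$, then
$$[x,\gamma]'=[xf,\delta]'=[\pi(xf),\delta]=[\pi(x)f,\delta]=[\pi(x),\gamma].$$
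If it is up along $f$ and $x=yf$, then
$$[x,\gamma]'=[y,\delta]'=[\pi(y),\delta]=[\pi(y)f,\gamma]=[\pi(x),\gamma].$$
If it is up along $f$ and $x$ does not end in $f$, then neither does $\pi(x)$, and both walks are impossible. This proves the claim.

Let $N$ be the disjoint union of the trees $(T,\lambda')$, one for each member of $\bar a$. The views from the roots are unchanged, so $s$ is false in $N$ for large $k$.

Suppose a clause of size at most $k$ fails in $N$. The terms built on any one variable denote a connected subtree with at most $k$ nodes. Such a tree has a center $z$ within distance $\rho$ of all its nodes. By the claim, the same labelled subtree occurs around $\pi(z)$ under $\lambda$, at nodes of length at most $j+\rho$. Moving each variable separately gives a counterinstance in $E_d$. ∎

**Proof of Proposition 6.** Fix a finite set $\Delta$ of true literals that refutes $s$. Let $\Gamma$ be the set of clauses conjectured by the patient investigator at stage $k$. It suffices to show that $\Gamma\cup\Delta$ has a model, since that model can serve as $N$.

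Suppose it has none. By Herbrand's theorem, finitely many instances of $\Gamma$, formed with terms in the variables of $\Delta$, contradict $\Delta$. Quantifier-free satisfiability is decidable. So a program given $k$, $\Gamma$ and $\Delta$ can find such instances and print their depth in unary.

There are $2^{k^{O(1)}}$ clauses of size at most $k$ in $x_1,\dots,x_k$, and $\Gamma$ can be given by one bit for each. So for large $k$ the program has at most $2^{k^c}$ bits, where $c$ depends only on the vocabulary. The instances therefore have depth at most $B(2^{k^c})=d$. Since $\Delta$ is true, one of them is false, and it is a counterinstance in $E_d$. This contradicts the choice of $\Gamma$. ∎

### The negative results

**Lemma 2.** *Let $h$ be a deadline for $L$, and let $s\in L$ be false in a given world. Then the following holds for all large $d$ and every $k$. If the members of $L$ of size at most $k$ that are separately consistent with $E_d$ jointly entail $s$, then $h(k)>d$.*

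*Proof.* Let $\phi$ witness the deadline. Present the literals in order of depth, and let $\sigma_d$ be the segment listing $E_d$. A law consistent with $E_d$ is true in some countable structure satisfying $E_d$. The assignment to $v_0,\dots,v_d$ can be extended onto that structure, so $\sigma_d$ also begins a presentation of a world where the law is true.

Hence if $h(k)\le d$, then $\phi(\sigma_d)$ entails all such members of $L$ of size at most $k$, and so entails $s$. This can happen for only finitely many $d$. ∎

For one function symbol we string the difficulties together, in the manner of Gold (1967) and Blum and Blum (1975). Given an infinite word $W$ of labels, let $M_W$ have domain $\mathbb N\cup\{0'\}$, with $f(n)=n+1$ and $f(0')=1$. Label $\mathbb N$ by $W$, and give $0'$ the label of $0$.

Let $u$ be a finite word of length at least two. A law *fits* $u$ if it is true in some $M_W$ with $W$ extending $u$, or in the structure obtained by cutting $M_W$ off at the last point of $u$ and letting $f$ fix that point. Call $u$ a *$k$-trap* for $s$ if the laws of size at most $k$ that fit $u$ jointly entail $s$.

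**Lemma 3.** *Let $s$ be false in every $M_W$, and let $G(k)\to\infty$. Suppose that each finite word extends, for all large $k$, to a $k$-trap for $s$ of length at least $G(k)$. Then every deadline satisfies $h(k)\ge G(k)-O(1)$.*

*Proof.* Otherwise, for each $j$ there are infinitely many $k$ with $h(k)\le G(k)-j-1$. So we can choose $k_j$-traps $u_j$, each extending the last, such that the numbers $d_j=|u_j|-j-1$ satisfy $1\le d_0<d_1<\cdots$ and $h(k_j)\le d_j$.

Let $W$ be the limit of the $u_j$. Assign $0'$ to $v_0$, and for $i\ge1$ assign to $v_i$ the least $j$ with $i\le d_j$. This assignment is onto $M_W$. The terms of $E_{d_j}$ reach no point beyond $j+d_j=|u_j|-1$. So every law that fits $u_j$ is consistent with $E_{d_j}$. This contradicts Lemma 2. ∎

**Proof of Proposition 7.** Let $s$ be a contradictory law, and let $u$ have length $k-1$. The laws $\forall x\,(f^{k-2}x\ne f^{k-1}x)$ and $\forall x\,(f^{k-2}x=f^{k-1}x)$ have size $k$. Both fit $u$, and they are incompatible. Apply Lemma 3. ∎

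Two facts about words serve for the next two proofs.

(A) Continuing $u$ forever with a letter other than the last letter of $v$ creates no new occurrence of $v$. So if $v$ has length $k$ and does not occur in $u$, the law "no object's word begins with $v$", which has size $k$, fits $u$.

(B) If a finite word $Z$ has no repeated $(k-1)$-factor, then no infinite word has all its $k$-factors in $Z$. For otherwise its successive $(k-1)$-factors would occupy successive positions in $Z$ forever.

**Proof of Proposition 8.** There is a cyclic word of length $b^{k-1}$ containing each word of length $k-1$ exactly once (van Aardenne-Ehrenfest and de Bruijn 1951). For large $k$ we can rotate it to begin with any given word. Unroll it to a word $u$ of length $b^{k-1}+k-2$, which has no repeated $(k-1)$-factor. By (A) and (B), $u$ is a $k$-trap for a contradictory law. Apply Lemma 3. ∎

Identity lets a law of size $k$ say that a word of length $k/2$ occurs only once. We use this to repeat a block of about $b^k$ letters about $b^{k/2}$ times, spending one such word between repetitions.

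**Proof of Proposition 9.** Let $s$ say that $f$ is injective. This is false in every $M_W$. Let $w$ be the word to be extended, which we may assume is nonempty. Call two of the labels 0 and 1. Let $r$ be least with $b^r\ge2k$, and take $k$ large, so that in particular $r>|w|$.

A *digit* is a word of length $r$ other than $0^r$. There are $D=b^r-1$ digits. The *separators* are $\sharp=10^{2r}1$ and $\S=10^{3r}1$. Put $\ell=3r+2$. Let $n$ and $n'$ be greatest with
$$nr+2\ell\le k-1,\qquad n'r+2\ell\le k/2.$$
Write $[i]$ for the $n$-digit numeral for $i$ in base $D$, most significant digit first. Put
$$Y=[0]\,\sharp\,[1]\,\sharp\cdots\sharp\,[D^n-1],\qquad Z=\S\,Y\,\S.$$
The *markers* $\mu_1,\dots,\mu_J$ are the $J=D^{n'}$ words $\S z\S$ in which $z$ is a string of $n'$ digits. Let
$$u=w\,\mu_1\,Y\,\mu_2\,Y\cdots Y\,\mu_J.$$
No string of digits contains $2r$ consecutive zeros. So separators occur in $u$ only where displayed. Each marker therefore occurs exactly once, and not at position 0.

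First, $Z$ has no repeated $(k-1)$-factor. Such a factor contains a whole separator. If it has $nr$ letters on one side of that separator, they form a numeral, which fixes its position. Otherwise it consists of a final part of some $[i]$, then $\sharp$, then an initial part of $[i+1]$. These two parts have at least $nr+2r$ letters in all, and hence at least $n$ whole digits. The last digits of $i$ determine the corresponding digits of $i+1$. So all of $[i+1]$ is determined, and again the position is fixed.

Next, the following laws have size at most $k$ and fit $u$. For the first two kinds this follows from (A). The third law holds in every $M_W$.

1. For each word of length $k$ absent from $u$: no object's word begins with it.
2. For each marker: at most one object's word begins with it.
3. $\forall y\forall z\,(ffz=fy\to fz=y)$.

Suppose these laws have a model with $a\ne a'$ and $fa=fa'$. By law 3, $a$ is not a value of $f$. Also by law 3, an equation $f^ia=f^ja$ with $0<i<j$ yields $f^{i-1}a=f^{j-1}a$. So the objects $f^ia$ are all distinct.

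Let $W$ be the word of $a$. All its $k$-factors occur in $u$. A $k$-factor of $u$ not containing $\S$ lies inside a copy of $Z$, because the other stretches without $\S$ are too short. So by (B), every tail of $W$ contains $\S$.

Given an occurrence of $\S$ beyond position $k$, consider the $k$-factor of $W$ that starts $|\mu_1|-\ell$ letters earlier. It occurs in $u$, and since $2|\mu_1|\le k$, it contains the whole marker to which that $\S$ belongs there. So $W$ contains infinitely many occurrences of markers, contrary to the laws of the second kind. Hence $u$ is a $k$-trap for $s$.

Finally, $D^n\ge b^{nr}(1-nb^{-r})\ge b^{nr}/2$, and likewise for $n'$. We have $nr\ge k-7r-5$, $n'r\ge k/2-7r-4$ and $b^r<2bk$. So
$$|u|\ge(J-1)D^n=\Omega(b^{3k/2}/k^{14}),$$
and Lemma 3 applies. ∎

With two function symbols, a side tree can hold a counter with exponentially many bits. A law of size $k$ can compare any two of them, provided they lie at depth about $k/2$.

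**Proof of Proposition 10.** Take the tree $T$, two function symbols $f,g$, and a predicate $P$. Leave the other predicates empty. For each even $m$, list the words of length $m$ as $w_0,\dots,w_{\ell-1}$, where $\ell=q^m$. Make $P$ true at just the following nodes, for all $n$, all even $m$ and all $i<q^m$:

- $f^n$;
- $f^ngw_if$, if bit $i$ of $n$ is 1;
- $f^ngw_ig$, if bits $0,\dots,i-1$ of $n$ are all 1.

Since $m$ is always even, the formula $\mathrm{Spine}(x)=P(x)\wedge P(xf)$ holds exactly at the nodes $f^n$. Name the nodes in order of length, so that $E_d$ concerns only nodes of length at most $2d$.

Given $k$, let $m$ be the greatest even number with $2m+7\le k$. Put $\mathrm{Bit}_i(x)=P(xgw_if)$ and $\mathrm{Carry}_i(x)=P(xgw_ig)$. Consider the laws $\forall x\,(\mathrm{Spine}(x)\to\psi)$, where $\psi$ is any one of the following and $\oplus$ is exclusive disjunction:

1. $\mathrm{Spine}(xf)$;
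2. $\mathrm{Carry}_0(x)$;
3. $\mathrm{Carry}_{i+1}(x)\leftrightarrow(\mathrm{Carry}_i(x)\wedge\mathrm{Bit}_i(x))$, for an $i<\ell-1$;
4. $\mathrm{Bit}_i(xf)\leftrightarrow(\mathrm{Bit}_i(x)\oplus\mathrm{Carry}_i(x))$, for an $i<\ell$;
5. $\neg(\mathrm{Carry}_{\ell-1}(x)\wedge\mathrm{Bit}_{\ell-1}(x))$.

Each has size at most $2m+7$. Together they say that, from any spine point onward, an $\ell$-bit counter increases forever without overflowing. So they entail the false law $\forall x\,\neg\mathrm{Spine}(x)$.

The laws of the first four kinds are true. The last fails first at $f^n$ with $n=2^\ell-1$. So it is consistent with $E_d$ for $d=2^{\ell-1}-1$, as we see by making $P$ false at all nodes longer than $2d$. By Lemma 2, $h(k)\ge2^{\ell-1}$ for large $k$. Since $\ell\ge q^{k/2-6}$, the bound follows. ∎

The last two proofs adapt the standard encodings of computations by tilings (Börger, Grädel and Gurevich 1997). The additional idea is that many laws of size $O(m)$ can together spell out a program of exponential length.

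An *array* assigns symbols from a finite alphabet to $\mathbb N^2$, and a *pattern* is a finite rectangular block. We use the following standard fact. Consider a Turing machine that never halts and has a one-way infinite tape. After an end marker, the tape carries an infinite binary sequence $\zeta$ on a read-only track. Let $A_\zeta$ be the array whose row $t$ is the configuration at time $t$, with row 0 specially marked. Then there are a corner symbol and a finite set $F$ of patterns such that the $A_\zeta$ are exactly the arrays that have the corner symbol at the origin and omit $F$.

**Proof of Proposition 11.** Say that the machine *displays* a word when it encloses the completed word on its work track between brackets reserved for that purpose. Choose a machine that dovetails two tasks.

- For each $i$, it displays $(i,\zeta(i))$, with $i$ in binary.
- For each $m\ge1$, it reads positions $2^m,\dots,2^{m+1}-1$ of $\zeta$ as a padded program and simulates it, taking at least two steps for each step. If the program halts, it then displays "halt $m$".

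Choose $\zeta^*$ so that, for each large $m$, block $m$ holds a program that halts after $B(2^{m-1})$ steps. Put $A=A_{\zeta^*}$. Let $F_m$ consist of $F$ and the one-row patterns whose work track is a display of $(i,1-\zeta^*(i))$ for some $i<2^{m+1}$. Let $H_m$ consist of the one-row patterns whose work track is a display of "halt $m$". Let $Q$ be the corner symbol. All these patterns have area $O(m)$, and for large $m$:

(a) $A$ omits $F_m$, and its rows $0,\dots,2B(2^{m-1})$ omit $H_m$.

(b) Every array with $Q$ at the origin contains a member of $F_m\cup H_m$.

For (b), such an array that omits $F_m$ is an $A_\zeta$ with $\zeta$ equal to $\zeta^*$ below $2^{m+1}$. It therefore displays "halt $m$".

We may take the alphabet to be $\{0,1\}$. Replace the $i$th of $n$ symbols by the horizontal code word $110^i10^{n+1-i}$. In a coded array, code words occur only in alignment. Code all the patterns likewise. Add to $F$ the patterns in which a code word has a non-code word of the same length immediately above it or to its right. Then (a) and (b) still hold. Moreover, every pattern in use contains a 1, and $Q$ begins with 1.

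For each binary array $X$ with $Q$ at the origin we shall give a world $M_X$. We shall also give a law $\theta$ and, for each pattern $P$ containing a 1, a law $\mathrm{no}(P)$ of size proportional at most to the area of $P$. They will have these properties:

(i) $\theta$ is true in $M_X$, and $\mathrm{no}(P)$ is true in $M_X$ just when $X$ omits $P$.

(ii) If $\mathrm{no}(Q)$ fails in a model of $\theta$, then some array with $Q$ at the origin omits every $P$ for which $\mathrm{no}(P)$ holds in that model.

(iii) The evidence $E_d$ for $M_X$ depends only on rows $0,\dots,2d$ of $X$.

This suffices. In the world $M_A$ take $d=B(2^{m-1})$. The laws $\theta$ and $\mathrm{no}(P)$ for $P\in F_m$ are true. The laws $\mathrm{no}(P)$ for $P\in H_m$ are consistent with $E_d$, as we see by filling the rows of $A$ above $2d$ with zeros. By (b) and (ii), all these laws together entail the false law $\mathrm{no}(Q)$. Their sizes are at most $cm$ for a constant $c$. Taking $m=\lfloor k/c\rfloor$, Lemma 2 gives $h(k)>B(2^{m-1})$ for large $k$.

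It remains to give the encodings. In each, $\mathrm{no}(P)$ says that the truth values of certain formulas $\chi_{ij}$ never spell out $P$. The law $\theta$ is a tautology unless otherwise specified.

*A unary function $f$ and a binary predicate $R$.* Take $\mathbb N$ with successor, and let $R(i,j)$ hold when $X(i,j)=1$. Put $\chi_{ij}=R(f^ix,f^jy)$. In any structure, each pair $(x,y)$ thus reads an array, and every translate of that array is read by another pair. This gives (i) and (ii).

*A binary function $*$ and a unary predicate $U$.* Take two copies of $\mathbb N$, with elements written $i$ and $j'$, and two further points $\top,\bot$. On each copy let $x*x$ be the successor of $x$. Let $i*j'=\top$ when $X(i,j)=1$, and let all other products be $\bot$. Let $U$ hold only of $\top$. Use the preceding formulas, with $fx=x*x$ and $R(x,y)=U(x*y)$. Pairs $(i,j')$ read the translates of $X$, and all other pairs read only zeros.

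*Unary functions $f,g$ and identity.* Take $\mathbb N^2\times\{0,1,2\}$, and let $f$ advance the last coordinate cyclically. Put $g(z,0)=(z+(1,0),0)$ and $g(z,1)=(z+(0,1),0)$. Let $g(z,2)$ be $(z,0)$ if $X(z)=1$, and $(z+(1,0),0)$ otherwise. Write $\alpha x$ for $gx$, $\beta x$ for $gfx$, and $U(x)$ for $gffx=x$. Put
$$\chi_{ij}=U(\alpha^i\beta^jgx),\qquad\theta=\forall x\,(\alpha\beta gx=\beta\alpha gx).$$
In $M_X$ the range of $g$ is $\mathbb N^2\times\{0\}$, which gives (i). In any model of $\theta$, the maps $\alpha$ and $\beta$ preserve the range of $g$ and commute on it, which gives (ii).

*A binary function $*$ and identity.* On the preceding structure put $x*x=fx$, and $x*y=gx$ for $y\ne x$. Since $f$ has no fixed point, $gx=x*(x*x)$. Use the preceding formulas with $f$ and $g$ so defined.

In each case, name the objects in order of their largest coordinate in $\mathbb N$, so that the coordinates of $v_i$ are at most $i$. Applying a function raises the largest coordinate by at most one, so (iii) holds.

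A vocabulary outside Propositions 1 through 5 has a function symbol and a non-unary predicate, or a non-unary function symbol, or two function symbols and identity. So it can imitate one of the four cases. Let the chosen symbols ignore any surplus arguments, make the other predicates empty, and make the other functions projections. ∎

**Proof of Proposition 12.** For $L_0$, use the method of Proposition 1 and ignore all literals containing $f$.

For the enlarged language, use the first encoding above, with $S$ as the successor relation and $\theta=\forall x\,S(x,fx)$. Let $\mathrm{no}(P)$ say that there are no finite $S$-chains $x_0,x_1,\dots$ and $y_0,y_1,\dots$, of the width and height of $P$, on which the atoms $R(x_i,y_j)$ spell out $P$. This law belongs to $L_0$. Properties (i) and (iii) are immediate. Property (ii) holds because $\theta$ lets every finite $S$-chain be continued forever. The rest of the preceding proof is unchanged. ∎

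## 5. Conclusion

Universal languages that are all AE solvable differ greatly in how long they make a true law wait. Among finite vocabularies without constants, any that has a computable deadline has a doubly exponential one. In those cases a simple investigator that proves no theorems is as fast as any other, within the error terms of our bounds. In the remaining cases, no amount of computational power yields a computable deadline.

Proposition 12 shows that the cost of a richer language need not fall on the new hypotheses. There only one short law is added, and it is the old laws that must wait.

These are worst-case bounds, measured by depth of evidence, for an investigator with no background knowledge. Random worlds and restricted classes of worlds may have quite different rates, and the notion of a deadline provides a way to compare them.

## References

Aardenne-Ehrenfest, T. van and de Bruijn, N. G. (1951). Circuits and Trees in Oriented Linear Graphs. *Simon Stevin*, Volume 28 (pp. 203–217).

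Arenas, M., Barceló, P., Cofré, L. and Kozachinskiy, A. (2025). Language Generation in the Limit: Complexity Barriers and Implications for Learning. arXiv:2511.05759.

Blum, L. and Blum, M. (1975). Toward a Mathematical Theory of Inductive Inference. *Information and Control*, Volume 28 (pp. 125–155).

Börger, E., Grädel, E. and Gurevich, Y. (1997). *The Classical Decision Problem*. Berlin: Springer.

Daley, R. and Smith, C. (1986). On the Complexity of Inductive Inference. *Information and Control*, Volume 69 (pp. 12–40).

Gold, E. M. (1967). Language Identification in the Limit. *Information and Control*, Volume 10 (pp. 447–474).

Gurevich, Y. (1976). The Decision Problem for Standard Classes. *Journal of Symbolic Logic*, Volume 41 (pp. 460–464).

Kelly, K. T. (1988). *Theory Discovery and the Hypothesis Language*. Report CMU-PHIL-7, Carnegie Mellon University.

Kelly, K. T. and Glymour, C. (1989). Convergence to the Truth and Nothing but the Truth. *Philosophy of Science*, Volume 56 (pp. 185–220).

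Mehrotra, A., Saberi, A., Velegkas, G. and Yi, C. (2026). Non-Uniform Language Identification in the Limit. arXiv:2612.23785.

Osherson, D. and Weinstein, S. (1986). Identification in the Limit of First Order Structures. *Journal of Philosophical Logic*, Volume 15 (pp. 55–81).

Place, T., van Rooijen, L. and Zeitoun, M. (2014). On Separation by Locally Testable and Locally Threshold Testable Languages. *Logical Methods in Computer Science*, Volume 10, Issue 3.
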